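# Ranking Features With Interactions: Limits of Weighted Distance Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse distance correlation (SpaDC) method ranks features through a weighted ℓ₁ metric, which gives a convex problem but misses pure interactions. Its authors asked whether another metric could do better. We study distances of negative type with one weight per feature. If distance correlation is quasi-concave in the weights for every sample, we show that the distance must be additive across features. With at least three features and the usual one-dimensional distance, SpaDC is the only such scheme up to scaling. We also determine the exact trade-off between a distance's sensitivity to factorial interactions and how far it can score a group of features below its weakest member. Finally, maximizing distance correlation is NP-hard for every scheme that is symmetric and has inverse-polynomial sensitivity to main effects and pairs. For the Euclidean, Gaussian and Laplace schemes, no polynomial-time algorithm approximates the maximum within any fixed power of the number of features, unless P = NP.

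**Keywords:** Computational complexity; Distance correlation; Feature ranking; Interaction; Quasi-concavity.

## 1. Introduction

The quality of a product may depend on two process features jointly while being independent of each one separately. A feature ranking tool should ideally find such interactions, and it should also be computable when there are many sensors.

The SpaDC method of Wang, Du, Zhang, and Shi (2022) meets the second requirement. It maximizes the distance correlation between the features and the quality variable under the metric $\sum_j\beta_j|x_j-x_j'|$, and ranks the features as a budget on the weights is relaxed. The metric was chosen because it gives a convex program, at the price of missing pure interactions. The first open direction in that article's conclusion is to find a metric that supports ranking and also accounts for interactions.

This article shows that a change of metric cannot achieve this while keeping the optimization convex. We allow every distance of negative type, keep one weight per feature, and keep distance correlation as the objective. There are three findings, all concerning worst-case samples.

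First, the weighted ℓ₁ metrics are the only distances under which the features together always score at least as high as the weakest of them. Quasi-concavity on every sample therefore forces additivity. No smoothness or invariance is assumed.

Second, this characterization has an exact quantitative form. Suppose that the joint squared distance correlation is always at least $\kappa\in[0,1]$ times the smallest individual one. Then a noiseless $k$-way factorial interaction has squared distance correlation at most
$$\frac{1-\kappa}{\sqrt{k\kappa^2+(1-\kappa)^2}},$$
and the bound is attained for every $\kappa>0$.

Third, losing convexity brings computational hardness. One reduction covers all schemes that are symmetric under relabeling and sign changes and that satisfy an inverse-polynomial sensitivity condition. It needs no formula for the metric and no sparsity constraint. For the Euclidean, Gaussian and Laplace schemes, a second reduction excludes every approximation factor polynomial in the number of features, unless P = NP.

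Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the results, an example, and their scope. Section 5 concludes. All proofs appear in the supplementary materials that follow.

## 2. Literature Review

Distance correlation was introduced by Székely, Rizzo, and Bakirov (2007) and extended to metrics of negative type by Lyons (2013). Sejdinovic et al. (2013) identified distance covariance with the Hilbert–Schmidt independence criterion (HSIC). Under this identification, squared distance correlation is centered kernel alignment. For linear combinations of kernels, Cortes, Mohri, and Rostamizadeh (2012) reduced alignment maximization to quadratic programming. HSIC Lasso (Yamada et al. 2014) and SpaDC rely on the same linearity. These works show that linearity is sufficient for convexity. We prove a converse.

The closest work on nonlinear weighting is by Liu and Ruan (2020). For objectives built from $\varphi(\sum_j\beta_j|x_j-x_j'|^q)$, they use sensitivity to parity signals as an axiom for choosing $\varphi$. They also show that noise coordinates damp a signal, and obtain statistical guarantees for stationary points despite nonconvexity. Our constructions use both parity signals and this damping effect. Ruan, Liu, and Jordan (2021) analyze the related kernel ridge regression landscape, and Liu and Ruan (2024) show that maximizing HSIC can omit relevant features. These results concern prescribed functional forms, so they do not exclude a better scheme.

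On the computational side, Wang, Dey, and Xie (2023) reach an NP-hard formulation when selecting variables for kernel two-sample tests. Their problem has a cardinality constraint, whereas our feasible set is a simplex. We know of no earlier characterization of the quasi-concave schemes, and no hardness result that holds across schemes in this way.

## 3. Weighted Distance Correlation Under a General Distance

### 3.1. Distance Correlation

A *distance* on $\mathbb R^p$ will mean a function
$$D(x,x')=\|\Phi(x)-\Phi(x')\|^2,$$
where $\Phi$ maps into a real Hilbert space. This includes all metrics of negative type and all distances induced by positive definite kernels. The triangle inequality is not required.

We identify a *sample* with its empirical distribution, a finitely supported law of $(X,Y)\in\mathbb R^p\times\mathbb R$ with rational probabilities. Let $(X',Y')$ be an independent copy. Write $A$ and $B$ for the doubly centered versions of $D(X,X')$ and $|Y-Y'|$, and $P$ for the law of $X$. Define
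$$V_D^2=\mathbb E[AB],\quad s_D(P)=(\mathbb EA^2)^{1/2},\quad s(Y)=(\mathbb EB^2)^{1/2},\quad R_D^2=\frac{V_D^2}{s_D(P)\,s(Y)}.$$
We set $R_D^2=0$ when the denominator vanishes. These are the usual sample statistics.

Each feature has a fixed one-dimensional distance $\rho_j$, positive between distinct values. SpaDC uses $\rho_j(u,v)=|u-v|$. A subscript $j$, as in $R_j^2$ and $s_j$, refers to the distance $\rho_j(x_j,x_j')$.

### 3.2. Weighting Schemes

A distance *depends on feature $j$* if it is positive between some two points that differ only in coordinate $j$. Let $\Delta_p=\{\beta\ge0:\sum_j\beta_j=1\}$, with vertices $e_1,\dots,e_p$.

A *weighting scheme* is a family of distances $\{D_\beta:\beta\in\Delta_p\}$ such that $D_{e_j}=\rho_j$, and $D_\beta$ depends on feature $j$ exactly when $\beta_j>0$. We abbreviate $R^2_{D_\beta}$ to $R_\beta^2$.

The standard examples are the *radial schemes*
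$$D_\beta(x,x')=\varphi\Big(\sum_j\beta_j|x_j-x_j'|^q\Big),\qquad \varphi(u)=bu+\int_{(0,\infty)}(1-e^{-su})\,\nu(ds). \tag{1}$$
Here $1\le q\le2$, $b\ge0$, and $\nu$ is a nonnegative measure, with $\varphi$ finite and nonzero. That these are distances is classical (Berg, Christensen, and Ressel 1984).

| Scheme | $\varphi(u)$ | $q$ |
|---|---|---|
| SpaDC | $u$ | 1 |
| Euclidean | $\sqrt u$ | 2 |
| Gaussian | $1-e^{-u}$ | 2 |
| Laplace | $1-e^{-u}$ | 1 |

### 3.3. The Optimization Problem

Once its sparsity budget is inactive, SpaDC solves
$$R_*^2=\sup_{\beta\in\Delta_p}R_\beta^2. \tag{2}$$
We study this problem for a general scheme.

A function is *quasi-concave* if its superlevel sets are convex. If $V^2_{D_\beta}$ is concave and $s_{D_\beta}$ is convex in $\beta$, as in SpaDC, then $R_\beta^2$ is quasi-concave. Indeed, for $r>0$,
$$\{R_\beta^2\ge r\}=\{V^2_{D_\beta}\ge r\,s_{D_\beta}s(Y)\}\cap\{V^2_{D_\beta}>0\}.$$
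Quasi-concavity is thus a weaker requirement than having a convex formulation of the SpaDC type.

## 4. Theoretical Limits and Discussion

### 4.1. Uniqueness of the Additive Distance

For a single distance $D$, put
$$\kappa(D)=\inf\frac{R_D^2}{\min_jR_j^2},$$
where the infimum is over samples with a positive denominator. A two-point sample shows that $0\le\kappa(D)\le1$.

In a *$k$-way factorial sample*, $k\ge2$ features take two levels each, every combination occurs once, and the other features are constant. The response is the product of the $k$ levels coded as $\pm1$. Every $R_j^2$ is then zero. Let $\iota_k(D)$ be the supremum of $R_D^2$ over these samples.

**Proposition 1.** Let $D$ be a distance on $\mathbb R^p$, and write $\kappa=\kappa(D)$.

i. We have $\kappa=1$ if and only if $D=\sum_jL_j\rho_j$ for some nonzero vector $L\ge0$.

ii. For $2\le k\le p$,
$$\iota_k(D)\le\frac{1-\kappa}{\sqrt{k\kappa^2+(1-\kappa)^2}}. \tag{3}$$

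iii. Let $\rho_j(u,v)=|u-v|$. For every $2\le k\le p$ and $\kappa_0\in(0,1]$, some distance has $\kappa=\kappa_0$ and attains equality in (3). If $\kappa_0<1$, that value of $\iota_k$ is also approached by distances of strong negative type with $\kappa\ge\kappa_0$.

Supplementary material B contains the proof. Distances of strong negative type detect every dependence, so (3) cannot be improved even within that class.

Proposition 1 involves no parametrization by weights. Applying it to each member of a scheme leads to the following classification.

**Proposition 2.** Suppose that a weighting scheme makes $\beta\mapsto R_\beta^2$ quasi-concave for every sample.

i. Every $D_\beta$ is a nonnegative combination of $\rho_1,\dots,\rho_p$. In particular, $R_\beta^2=0$ whenever $Y$ is independent of each individual feature.

ii. If $p\ge3$, there are constants $c_j>0$ and a positive function $\lambda$ such that
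$$D_\beta=\lambda(\beta)\sum_jc_j\beta_j\rho_j.$$

Conversely, every scheme of the form in (ii) is quasi-concave for every sample.

This is proved in Supplementary material C. The factor $\lambda(\beta)$ cancels from $R_\beta^2$. For $\rho_j(u,v)=|u-v|$, the constants $c_j$ only change the units of the features. Thus quasi-concavity determines both the metric of SpaDC and the way its weights enter.

### 4.2. Computational Lower Bounds

Now suppose that a scheme is given for each $p\ge2$. We impose two conditions, both only on the cube $\{\pm1\}^p$.

**(C1) Symmetry.** On the cube, $D_\beta$ is not identically zero. It is unchanged when a coordinate changes sign in both arguments, and when the coordinates of $x,x',\beta$ are permuted together.

Write $\chi_S(x)=\prod_{j\in S}x_j$. Under (C1), Fourier expansion gives
$$D_\beta(x,x')=W\sum_{S\ne\emptyset}w_S\{1-\chi_S(x)\chi_S(x')\},\qquad W>0,\quad w_S\ge0,\quad\sum_Sw_S=1. \tag{4}$$
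The coefficients depend on $\beta$. The quantity $Ww_S$ equals $V^2_{D_\beta}$ when $X$ is uniform on the cube and $Y=\chi_S(X)$, so $w_S$ measures sensitivity to that effect. Call $I_j=\sum_{S\ni j}w_S$ the *influence* of feature $j$.

**(C2) Sensitivity.** There is an integer $C\ge1$ such that, for all $p$, $\beta$ and $i\ne j$,
$$w_{\{j\}}\ge(I_j/p)^C,\qquad w_{\{i,j\}}\ge(I_iI_j/p)^C.$$

In words, a distance that is appreciably influenced by two features must have inverse-polynomial sensitivity to their main effects and to their interaction.

**Proposition 3.** Assume (C1) and (C2), and let $K=4C^2+5C+3$.

i. It is NP-hard to approximate $R_*^2$ with relative error $p^{-K}$. This holds for samples of size polynomial in $p$ whose features take values $\pm1$ and share one marginal distribution.

ii. Suppose also that $D_\beta$ is continuous in $\beta$ on the cube. For every $p$ divisible by 9, there is such a sample for which a superlevel set of $R_\beta^2$ has at least $3^{p/9}$ connected components.

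The proof is in Supplementary material D. The hard samples depend on the scheme only through $C$. For radial schemes, more can be said.

**Proposition 4.** Consider a radial scheme (1) with $\nu\ne0$. Let $0<\alpha<1$ and $c_0>0$.

i. If $\varphi(u)\le c_0u^\alpha$ for $0<u\le4$, then (C1), (C2) and both conclusions of Proposition 3 hold.

ii. If $\varphi(u)\le c_0u^\alpha$ for all $u>0$, then for every fixed $K$, no polynomial-time algorithm approximates $R_*^2$ within a factor $p^K$, unless P = NP.

iii. For the Gaussian and Laplace schemes, (ii) remains true when $\beta$ ranges over all nonzero nonnegative vectors, so that the bandwidth is also optimized.

Supplementary material E gives the proof. The Euclidean, Gaussian and Laplace schemes satisfy (ii) with $\alpha=1/2$ and $c_0=1$.

### 4.3. An Illustration With Two Features

Consider the following 40 observations.

| $(X_1,X_2)$ | $(1,1)$ | $(-1,1)$ | $(1,-1)$ | $(-1,-1)$ |
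|---|---|---|---|---|
| Count with $Y=1$ | 15 | 14 | 1 | 0 |
| Count with $Y=-1$ | 4 | 5 | 0 | 1 |

The covariances of $Y$ with $X_1$, $X_2$ and $X_1X_2$ are $0.1$, $0.05$ and $0$. Also $\operatorname{Var}X_2=0.19$, $\operatorname{Var}Y=0.75$, and $\operatorname{Cov}(X_1,X_1X_2)=0.9$. The individual scores are $R_1^2\approx0.0133$ and $R_2^2\approx0.0175$.

A distance of the form (4) with $(w_{\{1\}},w_{\{2\}},w_{\{1,2\}})\propto(1,1,t)$ gives
$$R_D^2=\frac{0.0125}{0.75\sqrt{1.0361+1.62t+t^2}}.$$
The equally weighted ℓ₁ metric has $t=0$ and scores $0.0164$. The equally weighted Euclidean metric has $t=\sqrt2-1$ and scores $0.0122$, below both endpoints of the weight simplex.

Because $X_2$ rarely changes, the product $X_1X_2$ nearly duplicates $X_1$. It enlarges the denominator while adding nothing to the numerator. The proof of Proposition 1 exploits rarely changing features in the same way.

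### 4.4. Discussion

*Worst-case scope.* Our samples are specially constructed, and their distance correlations are small. The results are compatible with guarantees under statistical models, such as those of Liu and Ruan (2020). Propositions 3 and 4 concern the value of (2), and they do not exclude useful rankings obtained without solving it.

*Other formulations.* One can assign separate weights to products of features, which is SpaDC on a larger dictionary. One can also keep the SpaDC constraints and add concave terms $\min(\beta_i,\beta_j)V^2((X_i,X_j),Y)$ to the objective. Both options are convex. The first uses more than one weight per original feature, and the second no longer maximizes a distance correlation.

## 5. Conclusions

The inability of SpaDC to detect pure interactions is shared by every weighting scheme whose distance correlation is quasi-concave on all samples. Inequality (3) gives the exact cost of interaction sensitivity for a single distance. Under (C1) and (C2), that sensitivity also makes maximization NP-hard. A convex extension of SpaDC to interactions must therefore change more than the metric.

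## Supplementary Materials

### A. Constructing a Sample From Contrasts

The doubly centered distance equals $-2\langle\Phi(X)-\mathbb E\Phi,\Phi(X')-\mathbb E\Phi\rangle$. Hence
$$s_D(P)=2\|\operatorname{Cov}_P\Phi(X)\|_{\rm HS}.$$
Three consequences will be used:
$$s_D(P)\le\mathbb ED(X,X'),\qquad s_D(P)\ge\lambda s_D(P_0)\ \text{ if }P\ge\lambda P_0,\qquad s_D\Big(\frac{\delta_a+\delta_b}2\Big)=\frac{D(a,b)}2. \tag{5}$$
The first bounds the Hilbert–Schmidt norm by the trace. The second follows from $\operatorname{Cov}_P\succeq\lambda\operatorname{Cov}_{P_0}$, and the third is a direct calculation.

A *contrast* is a finitely supported signed measure $\mu$ of total mass zero. Its energy is the nonnegative quadratic form
$$\mathcal E_D(\mu)=\Big\|\sum_x\mu(x)\Phi(x)\Big\|^2=-\frac12\sum_{x,x'}\mu(x)\mu(x')D(x,x').$$
In particular, $\mathcal E_D(\delta_a-\delta_b)=D(a,b)$.

Since $|y-y'|=\int(1_{y\le t}-1_{y'\le t})^2dt$, we have $B=-2\int g_t(Y)g_t(Y')\,dt$, where $g_t(y)=1_{y\le t}-\Pr(Y\le t)$. Using $V_D^2=\mathbb E[D(X,X')B]$, we obtain
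$$V_D^2=4\int\mathcal E_D(\mu^t)\,dt,\qquad \mu^t(x)=\operatorname{Cov}(1_{X=x},1_{Y\le t}). \tag{6}$$

**Lemma A.** Let $P$ be a finitely supported law with rational probabilities, and let $\mu_1,\dots,\mu_L$ be rational-valued contrasts on its support. Let $\eta>0$ be rational, with $2\eta|\mu_l(x)|\le P(x)/(L+1)$ for all $l,x$. There is a sample with $X\sim P$ and $Y$ uniform on $\{0,\dots,L\}$ such that, for every distance with $s_D(P)>0$,
$$R_D^2=\frac{4\eta^2}{s(Y)}\cdot\frac{\sum_l\mathcal E_D(\mu_l)}{s_D(P)}. \tag{7}$$

*Proof.* Put $\mu_0=\mu_{L+1}=0$ and
$$\Pr(X=x,Y=y)=\frac{P(x)}{L+1}+\eta\{\mu_{y+1}(x)-\mu_y(x)\}.$$
These numbers are nonnegative and have the stated marginals. For $t\in[l-1,l)$, telescoping gives $\mu^t=\eta\mu_l$. Now apply (6). ∎

### B. Proof of Proposition 1

We first show that, if $a$ and $b$ differ in coordinate $j$ only, then every contrast satisfies
$$\mathcal E_D(\mu)\ge\kappa\,\frac{D(a,b)}{\rho_j(a_j,b_j)}\,\mathcal E_j(\mu). \tag{8}$$

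We may assume $D(a,b)>0$. By continuity, we may also assume that $\mu$ is rational and that $\mathcal E_i(\mu)>0$ for every $i$. Indeed, such contrasts are dense among those supported on any finite set containing two points that differ in every coordinate.

For rational $\varepsilon\in(0,1)$, let
$$P_\varepsilon=(1-\varepsilon)\frac{\delta_a+\delta_b}2+\varepsilon\operatorname{Unif}(\operatorname{supp}\mu).$$
Lemma A and the definition of $\kappa$ give
$$\frac{\mathcal E_D(\mu)}{s_D(P_\varepsilon)}\ge\kappa\min_i\frac{\mathcal E_i(\mu)}{s_i(P_\varepsilon)}.$$
As $\varepsilon\to0$, we have $s_D\to D(a,b)/2$ and $s_j\to\rho_j(a_j,b_j)/2$. For $i\ne j$, the positive numbers $s_i$ tend to zero, so those ratios diverge. This proves (8).

*Statement (i).* Suppose $D=\sum_jL_j\rho_j$. Minkowski's inequality gives $s_D\le\sum_jL_js_j$. On any sample with $\min_jR_j^2>0$, it follows that
$$R_D^2=\frac{\sum_jL_js_jR_j^2}{s_D}\ge\min_jR_j^2.$$

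Conversely, suppose $\kappa=1$. Call $\delta_a-\delta_b$ a *$j$-dipole* if $a,b$ differ only in coordinate $j$. Apply (8) with $\mu$ another $j$-dipole, and then exchange the two dipoles. This shows that $D(a,b)/\rho_j(a_j,b_j)$ is a constant $L_j\ge0$.

By (8), the quadratic form $\mathcal E_D-L_j\mathcal E_j$ is nonnegative, and it vanishes on $j$-dipoles. By Cauchy–Schwarz, its bilinear form vanishes whenever one argument is a $j$-dipole. The same is true of $\mathcal E_i$ for $i\ne j$.

Therefore the bilinear form of $\mathcal E_D-\sum_iL_i\mathcal E_i$ vanishes whenever one argument is a dipole along any axis. These dipoles span all contrasts, so $D=\sum_iL_i\rho_i$. Finally, $L\ne0$ because the zero distance has $\kappa=0$.

*Statement (ii).* Fix a factorial sample on a feature set $S$ of size $k$, and evaluate characters on the coded levels. Expand $\Phi=\sum_{T\subseteq S}\widehat\Phi_T\chi_T$, and put
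$$m_T=\|\widehat\Phi_T\|^2=\mathcal E_D(2^{-k}\chi_T),\qquad T\neq\emptyset.$$
Equation (6) gives $V_D^2=2m_S$, and $s(Y)=1$. The covariance operator of $\Phi$ is $\sum_{T\ne\emptyset}\widehat\Phi_T\otimes\widehat\Phi_T$, whose squared norm is at least $\sum_{T\ne\emptyset}m_T^2$. If $m_S=0$, there is nothing to prove. Otherwise,
$$R_D^2\le\frac{m_S}{\big(m_S^2+\sum_{j\in S}m_{\{j\}}^2\big)^{1/2}}. \tag{9}$$

Apply (8) to $\mu=2^{-k}\chi_{\{j\}}$ and to any edge $a,b$ of the design in direction $j$. Since $\mathcal E_j(\mu)=\rho_j(a_j,b_j)/4$, we get $m_{\{j\}}\ge\kappa D(a,b)/4$. By Parseval's identity, the average of $D(a,b)$ over these edges is $4\sum_{T\ni j}m_T$. Hence
$$(1-\kappa)m_{\{j\}}\ge\kappa m_S.$$
Substitution in (9) gives (3).

*Statement (iii).* Let $t=(1-\kappa_0)/\kappa_0$, and let $\psi$ truncate a real number to $[-1,1]$. Define
$$f(x)=\Big(\prod_{j\le k}\operatorname{sign}x_j\Big)\min_{j\le k}|\psi(x_j)|.$$
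Then $|f(x)-f(x')|\le\max_j|\psi(x_j)-\psi(x_j')|$. When the two values have opposite signs, this follows from a coordinate that changes sign. Otherwise it follows from the Lipschitz property of the minimum.

For $\theta\in[0,1]$, set $D=\|x-x'\|_1+tD'$, where
$$D'=\frac{1-\theta}2\{f(x)-f(x')\}^2+\theta\Big[1-\exp\Big\{-\frac12\sum_j(\arctan x_j-\arctan x_j')^2\Big\}\Big].$$

Let $H_j(u,v)=\operatorname{Cov}(1_{X_j\le u},1_{X_j\le v})$, so that $s_j=2\|H_j\|_{L^2}$. For $g=\psi$ and $g=\arctan$, we have $\int(g')^2\le2$. Therefore
$$\operatorname{Var}g(X_j)=\iint H_j(u,v)g'(u)g'(v)\,du\,dv\le s_j.$$
By (5) and $1-e^{-u}\le u$,
$$s_{D'}\le(1-\theta)\sum_j\operatorname{Var}\psi(X_j)+\theta\sum_j\operatorname{Var}(\arctan X_j)\le\sum_js_j.$$
Thus $s_D\le(1+t)\sum_js_j$, while $V_D^2\ge\sum_jV_j^2$. It follows that $\kappa(D)\ge1/(1+t)=\kappa_0$.

Take $\theta=0$ and the factorial sample with levels $\pm1$ on the first $k$ features. There $f=\chi_S$. The nonconstant Fourier coefficients are orthogonal, with $m_{\{j\}}=1/2$, $m_S=t/2$ and all others zero. Hence $R_D^2=t/\sqrt{k+t^2}$, which is the right side of (3) at $\kappa_0$. That side is strictly decreasing in $\kappa$, so $\kappa(D)=\kappa_0$ and equality holds.

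For $t,\theta>0$, the distance has strong negative type, because the Gaussian kernel is characteristic and $\arctan$ is injective. Letting $\theta\to0$ proves the last assertion. ∎

### C. Proof of Proposition 2

Quasi-concavity gives $R_\beta^2\ge\min_{j:\beta_j>0}R_j^2$. Apply Proposition 1(i) on the coordinates in the support of $\beta$. We obtain $D_\beta=\sum_ju_j(\beta)\rho_j$, where $u_j(\beta)>0$ exactly when $\beta_j>0$. This proves (i).

For (ii), fix two points $a,b$ that differ in all coordinates, and put $r_j=\rho_j(a_j,b_j)>0$. Any vector $v\ge0$ equals $(\mathcal E_j(\mu))_j$ for a suitable linear combination $\mu$ of one dipole along each axis. Apply Lemma A with the mixtures $P_\varepsilon$ built from these $a,b$, using rational approximations to $\mu$. Pointwise limits preserve quasi-concavity, so
$$\beta\longmapsto\frac{v^\top u(\beta)}{r^\top u(\beta)} \tag{10}$$
is quasi-concave for every $v\ge0$.

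We claim that
$$\beta\in[\beta^0,\beta^1]\quad\Longrightarrow\quad u(\beta)\in\operatorname{cone}\{u(\beta^0),u(\beta^1)\}. \tag{11}$$
Otherwise some vector $g$ has nonnegative inner products with both generators and a negative inner product with $u(\beta)$. Take $v=r+\eta g$ with $\eta>0$ small. Then (10) is at least 1 at both endpoints and below 1 at $\beta$, a contradiction.

Suppose $\beta_i,\beta_j>0$. Split $\beta$ into its part on $\{i,j\}$ and the remainder. By (11), $u_i/u_j$ depends only on $\beta_i/\beta_j$. With $c=u(1/p,\dots,1/p)$, write
$$\frac{u_i(\beta)}{u_j(\beta)}=\frac{c_i}{c_j}h_{ij}(\beta_i/\beta_j),\qquad h_{ij}(1)=1.$$
For distinct $i,j,l$, we have $h_{ij}(s)h_{jl}(t)=h_{il}(st)$. Taking $s=1$ or $t=1$ shows that all the $h_{ij}$ are one positive function $h$.

Apply (11) to the normalized versions of $(1,s,0)$, $(0,t,1)$ and $(1,s+t,1)$, with any further coordinates zero. It gives
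$$(1,h(s+t),1)\in\operatorname{cone}\{(1,h(s),0),(0,h(t),1)\}.$$
Hence $h(s+t)=h(s)+h(t)$. A positive additive function is increasing, so $h(1)=1$ implies $h(s)=s$. This proves (ii). The converse follows from Section 3.3 after canceling $\lambda(\beta)$. ∎

### D. Proof of Proposition 3

Rescaling a distance does not change its distance correlation, so take $W=1$ in (4). With $\widehat\mu(S)=\sum_x\mu(x)\chi_S(x)$,
$$\mathcal E_D(\mu)=\frac12\sum_Sw_S\widehat\mu(S)^2,\qquad s_D(P)^2=\sum_{S,T}w_Sw_T\operatorname{Cov}_P(\chi_S,\chi_T)^2. \tag{12}$$

Let $G$ be a graph on $p=3m$ features, where $m\ge3$. The features are divided into blocks $B_1,\dots,B_m$ of size three, with no edges inside a block. Put
$$\tau=p^{-2C-2},\qquad \gamma=p^{-3}(\tau^2/p)^C=p^{-K}.$$
For a given $\beta$, write $D=D_\beta$ and call feature $j$ *heavy* if $I_j\ge\tau$.

*Step 1: A numerator that penalizes edges.* Let $z_a\in\{\pm1\}^p$ be negative exactly on $B_a$, and let $f_i$ be negative exactly at $i$. Products and convolutions refer to coordinatewise multiplication. Define
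$$\xi=\delta_{\mathbf1}-\frac1{4p^2}\sum_{\{i,j\}\in E(G)}(\delta_{\mathbf1}-\delta_{f_i}-\delta_{f_j}+\delta_{f_if_j}),\qquad \mu_{ab}=(\delta_{z_a}-\delta_{z_b})*\xi.$$
If $e(S)$ counts the edges inside $S$, then $\widehat\xi(S)=1-e(S)/p^2\in[1/2,1]$. Also $|\mu_{ab}(x)|\le3$.

There are $L=\binom m2$ pairs $a<b$. Let $\sigma$ and $\bar{\mathcal E}$ be the averages of $D(z_a,z_b)$ and $\mathcal E_D(\mu_{ab})$ over these pairs. Let $\pi_S$ be the fraction of pairs with $\chi_S(z_a)\ne\chi_S(z_b)$. Then
$$\sigma=2\sum_Sw_S\pi_S\le2,\qquad \bar{\mathcal E}=2\sum_Sw_S\pi_S\{1-e(S)/p^2\}^2\le\sigma.$$

We have $\pi_{\{j\}}=2/m$. Some feature has $I_j\ge1/p$, so (C2) gives
$$\sigma\ge12p^{-2C-1}. \tag{13}$$
For an edge $\{i,j\}$, we have $\pi_{\{i,j\}}=2(m-2)/L\ge2/m$. Consequently,
$$\bar{\mathcal E}/\sigma\le1-6w_{\{i,j\}}/p^3. \tag{14}$$

*Step 2: A denominator that penalizes unused blocks.* Let $P_0$ be uniform on $z_1,\dots,z_m$, and put $s_0=s_D(P_0)$. Write the distance matrix of these points as $\sigma(\mathbf{11}^\top-\mathbf I)+\mathbf M$. The matrix $\mathbf M$ has zero diagonal, and its entries sum to zero.

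For $\mathbf H=\mathbf I-\mathbf{11}^\top/m$, it follows that $\operatorname{tr}(\mathbf{HM})=0$. Thus
$$m^2s_0^2=\|-\sigma\mathbf H+\mathbf{HMH}\|_F^2=(m-1)\sigma^2+\|\mathbf{HMH}\|_F^2.$$
Evaluating the quadratic form of $\mathbf{HMH}$ at $e_a-e_b$ shows that $|M_{ab}|\le\|\mathbf{HMH}\|_F$. With $\theta=\sqrt{m-1}/m$, we obtain, for every pair,
$$\Psi_0(\beta):=\frac{\theta\bar{\mathcal E}}{s_0}\le\frac{\bar{\mathcal E}}\sigma\Big(1+\frac{M_{ab}^2}{(m-1)\sigma^2}\Big)^{-1/2}\le1. \tag{15}$$

*Step 3: Values near one encode independent sets.* Suppose that an independent set $T$ contains one feature from each block, and let $\beta$ be uniform on $T$. Then $w_S=0$ unless $S\subseteq T$, so $\bar{\mathcal E}=\sigma$. Permutation symmetry gives $\mathbf M=0$. Hence $\Psi_0(\beta)=1$.

Conversely, suppose $\Psi_0(\beta)>1-6\gamma$. By (C2), (14) and (15), no two heavy features are adjacent.

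Moreover, every pair satisfies $D(z_a,z_b)>\sigma/2$. Otherwise (15) would give
$$\Psi_0\le(1+1/(4m))^{-1/2}\le1-1/(10m)\le1-6\gamma.$$
Since $D(z_a,z_b)\le2\sum_{j\in B_a\cup B_b}I_j$, one of these six features has $I_j>\sigma/24\ge\tau$. The heavy features therefore form an independent set that misses at most one block.

*Step 4: Realization by a sample.* Let $g=1+p+\binom p2$ be the number of cube points with at most two negative coordinates. Let $P_1$ be the law of the product of a uniform such point and an independent draw from $P_0$. Set
$$\varepsilon=\gamma\tau^2/12,\qquad P=(1-\varepsilon)P_0+\varepsilon P_1.$$
All features have the same marginal under $P$, and its support contains that of every $\mu_{ab}$.

Passing from $P_0$ to $P$ changes each covariance in (12) by at most $6\varepsilon$. Also $s_0\ge\theta\sigma\ge\tau$ by (13). Hence
$$|s_D(P)^2-s_0^2|\le12\varepsilon\le\gamma s_0^2.$$
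The function $\Psi=\theta\bar{\mathcal E}/s_D(P)$ therefore satisfies $|\Psi-\Psi_0|\le\gamma$ for all $\beta$.

Apply Lemma A to the $\mu_{ab}$ with $\eta=\varepsilon/\{6mg(L+1)\}$. All probabilities are multiples of $\eta/(4p^2)$, so the sample has polynomial size $n=4p^2/\eta$. It can be constructed in polynomial time. It satisfies $R_\beta^2=c\Psi(\beta)$, where $c>0$ and $c^2$ is a rational number computable in polynomial time. We have shown two facts:

- An independent set meeting every block gives a $\beta$ with $\Psi(\beta)\ge1-\gamma$.
- If $\Psi(\beta)>1-5\gamma$, the heavy features are independent and miss at most one block.

*Statement (i).* We adapt the clause graph of Karp (1972). Take a 3SAT formula with at least two clauses and three distinct variables per clause, and list every clause twice. Use one block per listed clause and one feature per literal occurrence. Join complementary occurrences.

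If the formula is satisfiable, then $\sup\Psi\ge1-\gamma$. An independent set missing at most one block meets a copy of every clause, and so yields a satisfying assignment. An unsatisfiable formula therefore has $\sup\Psi\le1-5\gamma$. Relative error $\gamma$ distinguishes the two cases.

*Statement (ii).* Divide the blocks into $p/9$ groups of three, and label the features within each block 1, 2, 3. Join features in different blocks of one group whenever their labels differ.

On the closed set $Z=\{\Psi\ge1-\gamma\}$, every group has heavy features in at least two blocks. By independence, all heavy features of that group share a label. Each $\beta\in Z$ thus determines one of $3^{p/9}$ label vectors, and Step 3 shows that all of them occur.

The influences are continuous in $\beta$, so the subset of $Z$ with a given label vector is closed. These finitely many nonempty closed sets partition $Z$, which proves the claim. ∎

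### E. Proof of Proposition 4

*Statement (i).* Condition (C1) and continuity are immediate. On the cube,
$$e^{-s\beta_j|x_j-x_j'|^q}=1-h_j+h_jx_jx_j',\qquad h_j=\tfrac12(1-e^{-2^qs\beta_j}).$$
Expanding the product over $j$ gives
$$Ww_S\ge\int\prod_{j\in S}h_j\prod_{j\notin S}(1-h_j)\,\nu(ds).$$

Choose an interval $[s_1,s_2]\subset(0,\infty)$ of positive $\nu$-measure. On it, $h_j\ge\beta_j(1-e^{-s_1})/2$ and $\prod_j(1-h_j)\ge e^{-4s_2}$. The constant $W$ is the average distance on the cube, and every such distance is at most $2W$. Thus $\varphi(2^q)/2\le W\le\varphi(2^q)$.

For $|S|\in\{1,2\}$, it follows that
$$w_S\ge c_1\prod_{j\in S}\beta_j,\qquad I_j=\frac{\varphi(2^q\beta_j)}{2W}\le c_2\beta_j^\alpha,$$
with positive constants independent of $p$ and $\beta$. Therefore $w_S\ge c_3\prod_{j\in S}I_j^{1/\alpha}$. Any integer $C\ge1/\alpha$ with $2^{-C}\le c_3$ satisfies (C2).

*Statement (ii).* We use the theorem of Zuckerman (2007): for every $\epsilon>0$, approximating the clique number of a $p$-vertex graph within a factor $p^{1-\epsilon}$ is NP-hard. By complementation, the same holds for the independence number.

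Take $K$ to be a positive integer, and fix $k=6K+12$. Let $G$ have $p$ vertices and independence number $\omega$. The case $\omega<k$ is solved by enumeration, so assume $\omega\ge k$. Let $N$ be a sufficiently large fixed power of $p$.

For each independent $k$-set $S$, let $\Gamma(S)$ be its set of neighbors, which is disjoint from $S$. Define the contrast
$$\mu_S=\frac1{2^kN}\sum_{r=1}^N\sum_{T\subseteq S}(-1)^{|T|}\,\delta_{p\mathbf1_T+rN^2\mathbf1_{\Gamma(S)}}.$$
The growth assumption forces $b=0$ in (1). With $v=\sum_{j\in\Gamma(S)}\beta_j$, factorization of the exponential gives
$$\mathcal E_{D_\beta}(\mu_S)=2^{-k-1}\int\prod_{j\in S}(1-e^{-sp^q\beta_j})\cdot\frac1{N^2}\sum_{r,r'}e^{-s(N^2|r-r'|)^qv}\,\nu(ds). \tag{16}$$

We need three bounds on (16).

(a) It is always at most $\varphi(p^2\min_{j\in S}\beta_j)\le c_0p^2$. If some $j\in S$ has $\beta_j\le1/N$, it is at most $c_0(p^2/N)^\alpha$.

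(b) If $v\ge1/N$, the average over $r,r'$ is at most $1/N+e^{-sN}$. By concavity of $\varphi$, (16) is then at most
$$\frac{\varphi(p^2)}N+\varphi(N+p^2)-\varphi(N)\le c_0p^2(N^{-1}+N^{\alpha-1}).$$

(c) If $v=0$ and $\beta_j\ge1/p$ on $S$, it is at least $c_k=2^{-k-1}\int(1-e^{-s})^k\nu(ds)>0$.

Choose the exponent in $N$ so that $N\ge p^{k+2}$ and the final bounds in (a) and (b) are at most $p^{-k}$. Every $S$ to which neither of those two bounds applies lies in
$$\{j:\beta_j>1/N\text{ and every neighbor of }j\text{ has weight below }1/N\}.$$
This is an independent set, so it contains at most $\binom\omega k$ such sets $S$. For a lower bound, take $\beta$ uniform on a maximum independent set and use (c). Together these give
$$c_k\binom\omega k\le\sup_\beta\sum_S\mathcal E_{D_\beta}(\mu_S)\le1+c_0p^2\binom\omega k. \tag{17}$$

All the contrasts are supported in $[0,\Lambda]^p$, where $\Lambda=N^3$. Let $P$ be the equal mixture of the uniform law on $\{0,\Lambda\mathbf1\}$ and the uniform law on the union $\Omega$ of their supports. By (5),
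$$\varphi(\Lambda^q)/4\le s_{D_\beta}(P)\le\varphi(\Lambda^q)\qquad(\beta\in\Delta_p). \tag{18}$$
If $L$ is the number of contrasts, Lemma A with $\eta=1/\{4|\Omega|(L+1)\}$ produces an integer-valued sample of polynomial size $2^kN/\eta$.

Divide $R_*^2$ by the known constant in (7). By (17) and (18), the result equals $\binom\omega k/\varphi(\Lambda^q)$ within a factor $O(p^2)$.

Run a hypothetical $p^K$-approximation on this sample and on the sample for the edgeless graph with the same $p$ and $N$. Taking the ratio cancels $\varphi(\Lambda^q)$ and estimates $\binom\omega k/\binom pk$ within a factor $O(p^{2K+4})$. Since $(\omega/k)^k\le\binom\omega k\le\omega^k$, this estimates $\omega$ within a factor $O(p^{1/3})$ in either direction. Zuckerman's theorem then implies P = NP.

*Statement (iii).* Here $\nu=\delta_1$. For arbitrary $\beta\ge0$, expression (16) is at most $\min\{1,p^2\min_{j\in S}\beta_j\}$. When $v\ge1/N$, it is also at most $1/N+e^{-N}$. Hence (17) holds over the whole orthant, with upper bound $1+\binom\omega k$.

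Put $u=\Lambda^q\sum_j\beta_j$. The bounds in (18) become $\varphi(u)/4$ and $\varphi(u)$. If $u\ge1$, the denominator lies in $[1/8,1]$. If $0<u<1$, it is at least $u/8$, and
$$\frac{\sum_S\mathcal E_{D_\beta}(\mu_S)}{s_{D_\beta}(P)}\le\frac{8p^{k+2}}{\Lambda^q}\le8.$$
The supremum of this ratio over the orthant is therefore within a constant factor of $\binom\omega k$. The argument for (ii) now applies. ∎
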